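# Stable Recursive Block Preconditioning for *H*-Matrices: The Peng–Spielman Recursion without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioner $I+W$ turns $I-W$ into $I-W^2$. We repeat this step, replace each square by an approximation, and combine the levels by one block SSOR sweep. This gives the recursion of Peng and Spielman. Suppose that the matrices $W$ of all levels are contractions, that the last level is nonsingular, and that the errors, measured against the Hermitian parts, have sum $s\le 1/10$. We prove that the preconditioned iteration matrix has norm at most $12s$, in an explicit norm that depends only on the original matrix. The bound is optimal up to the constant and applies, after scaling, to every nonsingular complex $H$-matrix. Earlier results for this recursion required symmetry or normality, and the non-normal case was left open by Ahmadinejad, Peebles, Pyne, Sidford and Vadhan. A bound of the same form holds for incomplete block elimination and sectorial splittings of matrices with positive definite Hermitian part. No such bound holds for the plain product of the preconditioners.

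## 1. Introduction

Consider the linear system

$$Ax=b,\tag{1}$$

where $A\in\mathbb C^{n\times n}$ is a nonsingular $H$-matrix. Fix a block partition and write $A=D-L-U$, with $D$ block diagonal and $L,U$ strictly block triangular. The splitting matrix of the block SSOR method with $\omega=1$ is

$$M=(D-L)D^{-1}(D-U).\tag{2}$$

Such methods are often accelerated by multiplying (1) by a preconditioner that performs part of a Gaussian elimination. Alanelli and Hadjidimos [2] eliminate one block column. Pu and Wang [1] use $I+S$, where $S$ keeps a multiple of one block from each block row of $D^{-1}(L+U)$, and compare the resulting SSOR spectral radii. These comparisons concern a single step. It is natural to ask whether repeating the step can give a rate that does not depend on $A$.

We take all the blocks of $D^{-1}(L+U)$. After multiplication by $D^{-1}$ and a diagonal similarity, we may assume that $A=I-W_0$, where $W_0$ is a contraction in the Euclidean norm (Lemma 2). Then

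$$(I+W_0)A=I-W_0^2,$$

and the step can be repeated. The squares fill in, so each $W_{j-1}^2$ must be replaced by an approximation $W_j$, $j=1,\dots,k$. The problem is to control the effect of these replacements.

For a real weight $\theta$, define

$$Z_k^\theta=(I-W_k)^{-1},\qquad Z_j^\theta=\theta I+\bigl(I-\theta(I-W_j)\bigr)Z_{j+1}^\theta(I+W_j).\tag{3}$$

With exact squares, $Z_0^\theta=A^{-1}$ for every $\theta$. In applications the last square is negligible and one takes $W_k=0$. The weight $\theta=0$ gives the plain product of the preconditioners. The weight $\theta=1/2$, for which we omit the superscript, gives the recursion of Peng and Spielman [3]:

$$Z_j=\tfrac12\bigl[I+(I+W_j)Z_{j+1}(I+W_j)\bigr],\qquad Z=Z_0.\tag{4}$$

Recursion (4) is one block SSOR sweep through the levels, in the spirit of [9]. Form the block tridiagonal matrix with diagonal blocks $2^{1-j}I$ for $0\le j<k$ and $2^{-k}(I-W_k)$ for $j=k$, and with $-2^{-j}(I+W_j)$ in positions $(j,j+1)$ and $(j+1,j)$. For this matrix, $Z$ is the leading block of the inverse of (2).

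Peng and Spielman showed that the errors of the levels add up when the matrices are symmetric. Cohen et al. [4] introduced a notion of approximation for nonsymmetric matrices and used a damped form of the plain product. Their error bound grows exponentially with the number of levels. The nearly linear time solvers for directed Laplacians [5, 6] use approximate elimination instead, and [7] treats squaring by elimination in a matrix of order $2^kn$. The bounds in [5, 7] are of the order of the number of levels times the sum of the errors. Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [8, Section 5] proved that (4) works for *normal* matrices under their stronger singular value approximation, and left the non-normal case open.

Our main result, Theorem 10, settles that case and needs only the weaker approximation of [4]. If the $W_j$ are contractions, $I-W_k$ is nonsingular, and the errors have sum $s\le1/10$, then

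$$\rho(I-ZA)\le\|I-ZA\|_\star\le 12s,\qquad \|x\|_\star^2=\sup_{t\ge0}\operatorname{Re}x^*(A^{-1}+tI)^{-1}x.\tag{5}$$

For Hermitian $A$, this is the energy norm. The constant does not depend on $n$, on $k$ or on the condition number. Theorem 9 gives a bound of the same form for block elimination and sectorial splittings, again with no factor for the number of levels. Section 4 shows that the order $s$ is optimal, and that $\theta=1/2$ is the only weight for which such a bound holds under these hypotheses.

The idea of measuring errors with the Hermitian parts of all levels at once comes from [5]. We work in exact arithmetic and do not construct new sparsifiers. The arbitrary one-block-per-row patterns of [1] are not covered.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. A *contraction* is a matrix with $\|W\|\le1$. The symbols $|A|$, $\langle A\rangle$ and $\rho(A)$ denote the entrywise modulus, the comparison matrix and the spectral radius, and $\preceq$ is the order of Hermitian matrices.

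Put $\operatorname{Re}B=(B+B^*)/2$. A matrix $B$ is *accretive* if $\operatorname{Re}B\succeq0$, and *strictly accretive* if $\operatorname{Re}B\succ0$. For accretive $B$ let

$$\|x\|_B=(\operatorname{Re}x^*Bx)^{1/2}.$$

If $B$ is strictly accretive, the dual norm is $\|f\|_B'=\sup\{|f^*x|:\|x\|_B\le1\}$.

For accretive $B$ and $C$, we write $C\approx_\varepsilon B$ if

$$|y^*(C-B)x|\le\varepsilon\|y\|_C\|x\|_B\qquad\text{for all }x,y.\tag{6}$$

The condition of [4] is

$$|y^*(C-B)x|\le\varepsilon\|y\|_B\|x\|_B\qquad\text{for all }x,y.\tag{7}$$

For $\varepsilon<1$, (7) gives $\|y\|_C^2\ge(1-\varepsilon)\|y\|_B^2$. It therefore implies (6) with parameter $\varepsilon/\sqrt{1-\varepsilon}$.

Following [8], $W$ is an *$\varepsilon$-SV approximation* of a contraction $V$ if

$$|y^*(W-V)x|\le\tfrac{\varepsilon}{2}\|y\|_{I-VV^*}\|x\|_{I-V^*V}\qquad\text{for all }x,y.\tag{8}$$

The lemmas of this section are known or elementary.

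**Lemma 1** (von Neumann, see [10]). *Let $W$ be a contraction and let $f$ be holomorphic near the closed unit disc. If $\operatorname{Re}f\ge0$ on the unit circle, then $\operatorname{Re}f(W)\succeq0$.*

**Lemma 2** (cf. [11]). *Let $A=D-L-U$ be a nonsingular $H$-matrix and let $J=D^{-1}(L+U)$. Then $\rho(|J|)<1$. If $\kappa$ bounds the row and column sums of $(I-|J|)^{-1}$, there is a positive diagonal matrix $\Lambda$ such that $W_0=\Lambda J\Lambda^{-1}$ satisfies $\|W_0\|\le1-1/\kappa$.*

*Proof.* We have $|J|\le\langle D\rangle^{-1}(|L|+|U|)$. The right side comes from a regular splitting of the nonsingular $M$-matrix $\langle A\rangle$, so $\rho(|J|)<1$.

Let $e=(1,\dots,1)^T$, $u=(I-|J|)^{-1}e$ and $v=(I-|J|^T)^{-1}e$. Then $|J|u=u-e\le(1-1/\kappa)u$, and likewise $|J|^Tv\le(1-1/\kappa)v$. Take $\Lambda=\operatorname{diag}(\sqrt{v_i/u_i})$ and $w_i=\sqrt{u_iv_i}$. Both $|W_0|w$ and $|W_0|^Tw$ are at most $(1-1/\kappa)w$, and Schur's test applies. □

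**Lemma 3** (cf. [12]).

(a) *If $B$ is strictly accretive, so is $B^{-1}$, and*

$$\|B^{-1}f\|_B=\|B^{-*}f\|_B=\|f\|_{B^{-1}}\le\|f\|_B'.\tag{9}$$

(b) *If $W$ is a contraction and $B=I-W$ is nonsingular, then $B$ is strictly accretive and $\operatorname{Re}B^{-1}\succeq I/2$.*

*Proof.* Strict accretivity and the equalities in (a) follow from

$$\operatorname{Re}B^{-1}=B^{-*}(\operatorname{Re}B)B^{-1}=B^{-1}(\operatorname{Re}B)B^{-*}.$$

The inequality follows from $\|f\|_{B^{-1}}^2\le|f^*B^{-1}f|\le\|f\|_B'\|B^{-1}f\|_B$. For (b), note that $2\operatorname{Re}B-B^*B=I-W^*W\succeq0$. □

**Lemma 4.** *For fixed $\varepsilon$, the relation $\approx_\varepsilon$ is preserved by sums and positive multiples. If $B,C$ are strictly accretive and $C\approx_\varepsilon B$, then*

$$C^{-1}\approx_\varepsilon B^{-1},\qquad e^{-\varepsilon}\operatorname{Re}B\preceq\operatorname{Re}C\preceq e^{\varepsilon}\operatorname{Re}B.$$

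*Proof.* For sums, use the Cauchy–Schwarz inequality. For inverses, use $C^{-1}-B^{-1}=-C^{-1}(C-B)B^{-1}$ and (9). Finally, (6) with $y=x\neq0$ shows that $r=\|x\|_C/\|x\|_B$ satisfies $|r-1/r|\le\varepsilon$. Hence $|\log r|\le\varepsilon/2$. □

**Lemma 5** (cf. [8]). *Let $W$ be an $\varepsilon$-SV approximation of $V$, with $\varepsilon<1$, and put $\varepsilon'=\varepsilon/\sqrt{1-\varepsilon}$. Then*

$$\|W\|\le\|V\|+\varepsilon(1-\|V\|),\qquad I-\zeta W\approx_{\varepsilon'}I-\zeta V\quad(|\zeta|\le1).$$

*Proof.* For unit vectors $x,y$, put $t=|y^*Vx|$. Both seminorms in (8) are at most $\sqrt{1-t^2}$, so $|y^*Wx|\le t+\varepsilon(1-t)$. This gives the first claim. Next,

$$2\operatorname{Re}(I-\zeta V)-(I-V^*V)=(I-\zeta V)^*(I-\zeta V)+(1-|\zeta|^2)V^*V\succeq0,$$

and similarly for $I-VV^*$. Thus (7) holds with $B=I-\zeta V$ and $C=I-\zeta W$. □

The next result is used only in Corollary 12.

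**Lemma 6** (see [8]). *Let $W$ be the symmetrically degree-normalized adjacency matrix of a strongly connected Eulerian digraph with $n$ vertices, $m$ arcs and integer weights of size $n^{O(1)}$. Let $\ell\le n^{O(1)}$ and $1/\varepsilon\le\log^{O(1)}n$. With high probability, an $\varepsilon$-SV approximation of $W^\ell$ with $n\log^{O(1)}n$ nonzero entries can be computed in time $m\log^{O(1)}n$.*

## 3. Convergence Results

We first describe a scheme that contains both squaring and block elimination. Let $\mathbb C^n=\mathcal V_0\supseteq\dots\supseteq\mathcal V_k$ be coordinate subspaces. An operator on $\mathcal V_j$ is extended by zero on $\mathcal V_j^\perp$. Its inverse and its dual norm are taken on $\mathcal V_j$.

A *chain* consists of strictly accretive operators $A_j$ on $\mathcal V_j$, with $A_0=A$, and operators $X_j$ on $\mathcal V_j$ for $j<k$, such that the following hold for $1\le j\le k$.

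(i) The preconditioned matrix $B_j=(I-A_{j-1}X_{j-1})A_{j-1}$ is an invertible operator on $\mathcal V_j$.

(ii) The compression $R_j$ of $B_j^{-1}-A_{j-1}^{-1}$ to $\mathcal V_j$ is accretive.

(iii) $A_j\approx_{\varepsilon_j}B_j$.

By (ii) and Lemma 3, $B_j$ is strictly accretive on $\mathcal V_j$. The symmetric sweep is

$$Y_k=A_k^{-1},\qquad Y_j=X_j+(I-X_jA_j)Y_{j+1}(I-A_jX_j).\tag{10}$$

We put

$$s=\sum_{j=1}^k\varepsilon_j,\qquad \|x\|_j=\|x\|_{A_j},\qquad \|x\|_{\max}=\max_{0\le j\le k}\|x\|_j,$$

and let $\mathcal K_j=\{f\in\mathcal V_j:\|f\|_{A_j}'\le1\}$. Thus $\|x\|_j=\sup_{f\in\mathcal K_j}|f^*x|$ for every $x\in\mathbb C^n$.

**Lemma 7.** *If $f\in\mathcal K_q$, then*

$$\|f\|_{A_j^{-1}}^2\le e^s\ \ (0\le j\le q),\qquad \|f\|_{B_j^{-1}}^2\le e^s\ \ (1\le j\le q),\qquad\sum_{j=1}^q\|f\|_{R_j}^2\le e^s.\tag{11}$$

*If also $g\in\mathcal K_p$ and $i=\min(p,q)$, then*

$$|g^*A_i^{-1}f|\le e^{s/2}.\tag{12}$$

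*Proof.* For $1\le j\le q$, the definition of $R_j$ and Lemma 4 give

$$\|f\|_{A_{j-1}^{-1}}^2+\|f\|_{R_j}^2=\|f\|_{B_j^{-1}}^2\le e^{\varepsilon_j}\|f\|_{A_j^{-1}}^2.$$

By (9), $\|f\|_{A_q^{-1}}\le1$. Iterating the displayed inequality proves (11).

If $i=p$, then $|g^*A_i^{-1}f|\le\|A_i^{-1}f\|_i=\|f\|_{A_i^{-1}}\le e^{s/2}$. If $i=q$, use $\|A_i^{-*}g\|_i=\|g\|_{A_i^{-1}}$ in the same way. □

**Lemma 8.** *For every chain with $s\le1/10$ and all $x,y$,*

$$|y^*(AY_0A-A)x|\le se^{3s}\|y\|_{\max}\|x\|_{\max}.\tag{13}$$

*Proof.* Let $\Delta_j=A_jY_jA_j-A_j$ and $E_j=B_j-A_j$. Multiplying the formula for $Y_{j-1}$ by $A_{j-1}$ on both sides gives $\Delta_{j-1}=B_jY_jB_j-B_j$. Since $Y_j=A_j^{-1}+A_j^{-1}\Delta_jA_j^{-1}$, we obtain

$$\Delta_{j-1}=B_jA_j^{-1}\Delta_jA_j^{-1}B_j+E_jA_j^{-1}B_j.$$

Set $x_0=x$, $y_0=y$, $x_j=A_j^{-1}B_jx_{j-1}$ and $y_j=A_j^{-*}B_j^*y_{j-1}$. Since $\Delta_k=0$, the last identity telescopes to

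$$y^*\Delta_0x=\sum_{j=1}^k y_{j-1}^*E_jx_j.\tag{14}$$

By (iii) and Lemma 4,

$$|v^*E_ju|\le\varepsilon_je^{s/2}\|v\|_j\|u\|_j\qquad\text{for all }u,v.\tag{15}$$

The vector $x_j$ is the sum of the orthogonal projection of $x_{j-1}$ onto $\mathcal V_j$ and the vector $A_j^{-1}E_jx_{j-1}$. For $l\ge j$, the projection does not change $\|\cdot\|_l$. Hence (12) and (15) give

$$\|x_j\|_l\le\|x_{j-1}\|_l+e^{s/2}\|E_jx_{j-1}\|_{A_j}'\le\|x_{j-1}\|_l+\varepsilon_je^s\|x_{j-1}\|_j.$$

By induction,

$$\max_{l\ge j}\|x_j\|_l\le\prod_{i\le j}(1+\varepsilon_ie^s)\,\|x\|_{\max}\le\exp(se^s)\|x\|_{\max}.$$

The same estimate holds for $y_j$, because (12) and (15) also hold for the adjoints. Now apply (15) to each term of (14), and note that $s/2+2se^s\le3s$. □

We call an accretive matrix $R$ *$\sigma$-sectorial* if $|y^*Rx|\le\sigma\|y\|_R\|x\|_R$ for all $x,y$. Congruences preserve this property. By (9), so does inversion of a strictly accretive matrix.

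**Theorem 9.** *Let $A$ be strictly accretive. If a chain has $s\le1/10$ and every $R_j$ is $\sigma$-sectorial, then*

$$\rho(I-Y_0A)\le\|I-Y_0A\|_{\max}\le(1+\sigma)se^{5s},\tag{16}$$

*where the matrix norm is induced by the vector norm $\|\cdot\|_{\max}$.*

*Proof.* Let $g\in\mathcal K_p$, $f\in\mathcal K_q$ and $i=\min(p,q)$. Since $f,g\in\mathcal V_i$,

$$g^*A^{-1}f=g^*A_i^{-1}f-\sum_{j=1}^i g^*R_jf-\sum_{j=1}^i g^*(A_j^{-1}-B_j^{-1})f.$$

By (12), the first term has modulus at most $e^{s/2}$. By sectoriality, Cauchy–Schwarz and (11), the first sum has modulus at most $\sigma e^s$. By Lemma 4 and (11), the second has modulus at most $se^s$. Taking the supremum over $q$ and $f$ gives

$$\|A^{-*}g\|_{\max}\le(1+\sigma)e^{2s}.$$

Since $g^*(Y_0A-I)x=(A^{-*}g)^*(AY_0A-A)x$, Lemma 8 yields (16). □

The following steps satisfy (i), (ii) and the sectoriality condition. They may be mixed in any order.

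* **Block elimination.** Let $X_{j-1}$ be the inverse of a principal block of $A_{j-1}$, padded with zeros. Then $B_j$ is the Schur complement and $R_j=0$. If all steps have this form, $Y_0$ is the inverse of a multilevel incomplete block factorization, and the bound is $s+O(s^2)$.
* **Sectorial splittings.** Let $A_{j-1}=M-N$, with $N$ strictly accretive and $\sigma$-sectorial, and take $X_{j-1}=M^{-1}$. Then $B_j=NM^{-1}A_{j-1}$ and $R_j=N^{-1}$.
* **Damped column preconditioners.** Let $X=X_{j-1}\succeq0$ be Hermitian, for example diagonal, with $\|X^{1/2}A_{j-1}X^{1/2}\|\le\alpha<1$. Then $R_j=X^{1/2}(I-X^{1/2}A_{j-1}X^{1/2})^{-1}X^{1/2}$, and we may take $\sigma=(1+\alpha)/(1-\alpha)$.

Sectoriality cannot simply be dropped. For $k=1$ and the scalars $A^{-1}=1+\mathrm i\tau$, $B_1=1$, $A_1=(1+\varepsilon)^{-1}$, we get $Y_0A-1=\varepsilon(1+\mathrm i\tau)$, which is unbounded in the real parameter $\tau$. The squaring steps of (4) are not uniformly sectorial, so they need another argument.

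**Theorem 10.** *Let $W_0,\dots,W_k$ be complex contractions such that $I-W_k$ is nonsingular and*

$$I-W_j\approx_{\varepsilon_j}I-W_{j-1}^2,\qquad j=1,\dots,k.\tag{17}$$

*Suppose that $s=\sum_j\varepsilon_j\le1/10$. Then $A=I-W_0$ is nonsingular, and the matrix $Z$ of (4) satisfies*

$$\rho(I-ZA)\le\|I-ZA\|_\star\le8se^{4s}\le12s,\tag{18}$$

*with the norm defined in (5). Moreover, for every $\nu\ge1$,*

$$\|(I-ZA)^\nu\|\le\bigl(8\|A^{-1}\|\bigr)^{1/2}(12s)^\nu.\tag{19}$$

*Proof.* **Step 1: the chain.** Take $\mathcal V_j=\mathbb C^n$, $A_j=2^{-j}(I-W_j)$ and $X_j=2^{j-1}I$. Then $B_j=2^{-j}(I-W_{j-1}^2)$.

If $A_{j-1}u=0$, then $B_ju=0$. If $B_ju=0$, then $\|u\|_{B_j}=0$, and (17) gives $A_ju=0$. Since $A_k$ is nonsingular, so are all $A_j$ and $B_j$, and hence all $I+W_{j-1}$. By Lemma 3(b), each $A_j$ is strictly accretive, and so is

$$R_j=2^j(I-W_{j-1}^2)^{-1}-2^{j-1}(I-W_{j-1})^{-1}=2^{j-1}(I+W_{j-1})^{-1}.$$

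Thus we have a chain. Comparing (4) with (10) gives $Y_j=2^jZ_j$.

**Step 2: every level is dominated by a resolvent of the original matrix.** Put $F_t=(A^{-1}+tI)^{-1}$, so that $\|x\|_\star=\sup_{t\ge0}\|x\|_{F_t}$. We claim that

$$\operatorname{Re}A_p\preceq4e^s\operatorname{Re}F_{2^{p-1}},\qquad0\le p\le k.\tag{20}$$

For $a>0$ and $t\ge0$, the function

$$\phi_{a,t}(z)=\frac{1-z}{2a+t(1-z)}$$

is holomorphic near the closed unit disc. For $|z|=1$, $z\ne1$, the number $2a/(1-z)$ has real part $a$. Therefore

$$\operatorname{Re}\phi_{a,t}(z)=\frac{a+t}{\mu+2at+t^2},\qquad \mu=\frac{4a^2}{|1-z|^2}\ge a^2.$$

Replacing $(a,z)$ by $(2a,z^2)$ multiplies $\mu$ by $4/|1+z|^2\ge1$, so the denominator does not decrease. This gives the first of the inequalities

$$\operatorname{Re}\phi_{2a,t}(z^2)\le\frac{2a+t}{a+t}\operatorname{Re}\phi_{a,t}(z),\qquad \operatorname{Re}\phi_{a,0}(z)\le2\operatorname{Re}\phi_{a,a}(z).\tag{21}$$

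The second follows from $\mu+3a^2\le4\mu$. Both extend to $z=\pm1$ by continuity.

With $a=2^{j-1}$ we have

$$(A_j^{-1}+tI)^{-1}=\phi_{a,t}(W_j),\qquad (B_{j+1}^{-1}+tI)^{-1}=\phi_{2a,t}(W_j^2).$$

By Lemma 4, $(A_{j+1}^{-1}+tI)^{-1}\approx_{\varepsilon_{j+1}}(B_{j+1}^{-1}+tI)^{-1}$. Lemmas 1 and 4 and the first inequality of (21) now give

$$\operatorname{Re}(A_{j+1}^{-1}+tI)^{-1}\preceq e^{\varepsilon_{j+1}}\frac{2^j+t}{2^{j-1}+t}\operatorname{Re}(A_j^{-1}+tI)^{-1}.$$

The fractions telescope. Take $t=2^{p-1}$ and apply Lemma 1 to the second inequality of (21). We obtain

$$\operatorname{Re}A_p\preceq2\operatorname{Re}(A_p^{-1}+tI)^{-1}\preceq2e^s\frac{2t}{t+1/2}\operatorname{Re}F_t.$$

This proves (20). In particular $\|x\|_{\max}\le2e^{s/2}\|x\|_\star$, and Lemma 8 yields

$$|y^*(AZA-A)x|\le4se^{4s}\|y\|_\star\|x\|_\star.\tag{22}$$

**Step 3: a bound for $A^{-1}$.** We claim that, for all $t,u\ge0$,

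$$|g^*A^{-1}f|\le2\|g\|_{F_t}'\|f\|_{F_u}'.\tag{23}$$

Normalize both dual norms to be $1$, and suppose first that $t\le u$. By (9),

$$\|g\|_{F_t^{-1}}\le1,\qquad\|f\|_{F_t^{-1}}\le\|f\|_{F_u^{-1}}\le1.$$

Hence $|g^*F_t^{-1}f|\le\|F_t^{-1}f\|_{F_t}=\|f\|_{F_t^{-1}}\le1$. Also $t|g^*f|\le1$, because $tI\preceq\operatorname{Re}F_t^{-1}$. Since $A^{-1}=F_t^{-1}-tI$, (23) follows. The case $t>u$ follows by applying the same argument to $A^*$.

Now let $\|g\|_{F_t}'\le1$. By (23), $\|A^{-*}g\|_\star\le2$. Taking $y=A^{-*}g$ in (22) gives

$$|g^*(ZA-I)x|\le8se^{4s}\|x\|_\star.$$

The supremum over $g$ and $t$ proves (18), since $8e^{0.4}<12$.

**Step 4: the Euclidean norm.** Lemma 3(b) gives $\operatorname{Re}F_t^{-1}\succeq I/2$. Hence $\|F_t\|\le2$ and $\|x\|_\star^2\le2\|x\|^2$. For $t=\|A^{-1}\|$,

$$\|x\|_\star^2\ge\|x\|_{F_t}^2=\|F_tx\|_{F_t^{-1}}^2\ge t\|F_tx\|^2\ge\frac{\|x\|^2}{4t}.$$

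These two estimates and (18) give (19). □

The norm $\|\cdot\|_\star$ depends only on $A$, so different iterations may use different approximations $W_j$. The theorem also applies to singular Laplacians. A vector fixed by a contraction is fixed by its adjoint, so one may restrict all $W_j$ to the orthogonal complement of their common fixed space, provided that $I-W_k$ is nonsingular there.

For $H$-matrices, logarithmically many levels and inverse logarithmic accuracy suffice.

**Corollary 11.** *Let a nonsingular complex $H$-matrix with any block partition be normalized to $A=I-W_0$, with $\kappa$ as in Lemma 2. Put $h=\lceil2\log_2\kappa\rceil$, $k=2h+10$ and $\varepsilon=1/(30k)$. For $0<j<k$, let $W_j$ be any $\varepsilon$-SV approximation of $W_{j-1}^2$, and let $W_k=0$. Then $\|I-ZA\|_\star\le1/2$.*

*Proof.* Let $w_j=\|W_j\|$. By Lemma 5, $1-w_j\ge(1-\varepsilon)(1-w_{j-1}^2)$ for $0<j<k$. If $w_{j-1}>1/2$, then $1-w_j\ge\sqrt2(1-w_{j-1})$. If $w_{j-1}\le1/2$, then $w_j\le w_{j-1}/2+\varepsilon\le1/2$. It follows that $w_h\le1/2$ and

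$$w_{k-1}\le2\varepsilon+2^{h-k}\le3\varepsilon.$$

Thus $\|W_{k-1}^2\|\le\varepsilon/4$. By (8), zero is an $\varepsilon$-SV approximation of every matrix of norm at most $\varepsilon/4$. Lemma 5 now gives (17) with $s\le1.01/30$, and Theorem 10 applies. □

With a known sparsifier, a single precomputation serves all complex shifts.

**Corollary 12.** *Let $W$ be as in Lemma 6 and let $1\le\kappa\le n^{O(1)}$. In time $m\log^{O(1)}n$ one can compute $O(\log n)$ sparse matrices which, with high probability, have the following property. For every complex $z$ with $|z|\le1-1/\kappa$, scalar multiples of these matrices define through (4) a preconditioner $Z(z)$ such that*

$$\bigl\|\bigl(I-Z(z)(I-zW)\bigr)^\nu\bigr\|\le\sqrt{8\kappa}\;2^{-\nu}\qquad(\nu\ge1).$$

*Applying $Z(z)$ costs $O(m)+n\log^{O(1)}n$ operations.*

*Proof.* Put $k=2\lceil\log_2\kappa\rceil+4$ and $\varepsilon=1/(60k)$. Let $V_0=W$, and for $0<j<k$ compute an $\varepsilon$-SV approximation $V_j$ of $W^{2^j}$. These are contractions by Lemma 5. Set $W_j=z^{2^j}V_j$ for $j<k$, and $W_k=0$.

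Fix $0<j<k$, and put $T=(zW)^{2^{j-1}}$ and $\varepsilon'=1.01\varepsilon$. By Lemma 5,

$$I\pm W_{j-1}\approx_{\varepsilon'}I\pm T,\qquad I-W_j\approx_{\varepsilon'}I-T^2.$$

The identity $(I-T)^{-1}+(I+T)^{-1}=2(I-T^2)^{-1}$ and Lemma 4 give $I-W_{j-1}^2\approx_{\varepsilon'}I-T^2$. By the triangle inequality and Lemma 4, (17) holds with $\varepsilon_j=2\varepsilon'e^{3\varepsilon'/2}\le2.1\varepsilon$.

For $j=k$, we have $\|W_{k-1}^2\|\le\exp(-2^k/\kappa)\le\varepsilon/4$, and we argue as in Corollary 11. Hence $12s<1/2$. Since $\|(I-zW)^{-1}\|\le\kappa$, the claim follows from (19). □

## 4. Comparison Results of Spectral Radius

We first compare Theorem 10 with the scalar case. The next result shows that non-normality costs at most a constant factor.

**Theorem 13.** *Let $\varepsilon_1,\dots,\varepsilon_k\ge0$. Over scalars $W_j\in(0,1)$ satisfying (17),*

$$\sup\rho(I-ZA)\ge\prod_{j=1}^k(1+\varepsilon_j)-1\ge s.$$

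*Proof.* Define $1-W_j=(1-W_{j-1}^2)/(1+\varepsilon_j)$. Then (17) holds. The numbers $\lambda_j=Z_j(1-W_j)$ satisfy $\lambda_k=1$ and

$$\lambda_{j-1}=\frac{1-W_{j-1}}2+\frac{1+W_{j-1}}2(1+\varepsilon_j)\lambda_j.$$

As $W_0\to1$, all $W_j\to1$. Hence $ZA=\lambda_0\to\prod_j(1+\varepsilon_j)$. □

Next we compare the weights in (3). We use the following estimate. Let $u,v\in\mathbb R^2$ be unit vectors at angle $\varphi$, where $|\sin\varphi|\le\eta\sqrt\delta$ and $0<\delta\le1$. For $G=I-(1-\delta)uu^T$,

$$\|G^{-1/2}(vv^T-uu^T)G^{-1/2}\|\le\eta+\eta^2.\tag{24}$$

Indeed, in the basis $u,u^\perp$ this symmetric matrix has diagonal entries of modulus at most $\eta^2$ and off-diagonal entries of modulus at most $\eta$.

**Theorem 14.** *Let $0<\varepsilon\le1$. There is a family of contractions $W_0,W_1,W_2\in\mathbb C^{2\times2}$, each of norm less than $1$, which satisfy (17) with $\varepsilon_1=\varepsilon_2=\varepsilon$ and along which $\|A^{-1}\|\to\infty$, such that for every real $\theta$*

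$$\liminf\frac{\rho(I-Z_0^\theta A)}{\|A^{-1}\|^{1/2}}\ge\frac{\varepsilon^2|1-2\theta|}{128}.\tag{25}$$

*Consequently, under the hypotheses of Theorem 10, $\rho(I-Z_0^\theta A)$ is uniformly bounded if and only if $\theta=1/2$.*

*Proof.* Let $0<r<1$, $\delta=1-r^2$ and $\eta=\varepsilon/8$. Let $v=(\cos\varphi,\sin\varphi)^T$, where $\varphi$ is acute and $\sin\varphi=\eta\sqrt\delta$. With $e_1,e_2$ the standard basis, put

$$W_0=r\operatorname{diag}(1,\mathrm i),\qquad W_1=r^2(2vv^T-I),\qquad W_2=r^4I+(1-r^4)\eta\,e_2e_1^T.$$

Each has norm less than $1$. We have $W_1-W_0^2=2r^2(vv^T-e_1e_1^T)$ and $I-W_0^2\succeq\operatorname{diag}(\delta,1)$. By (24), the first step satisfies (7) with parameter $2(\eta+\eta^2)\le\varepsilon/2$. Since $W_1^2=r^4I$, the second satisfies (7) with parameter $\eta$. Thus (17) holds.

Write $Q_j=I-\theta(I-W_j)$. From (3),

$$Z_j^\theta(I-W_j)-I=Q_j\bigl(Z_{j+1}^\theta(I-W_j^2)-I\bigr).$$

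Since $Z_2^\theta(I-W_1^2)=I+\eta e_2e_1^T$, two applications give

$$Z_0^\theta A-I=Q_0\Bigl[(I+\eta Q_1e_2e_1^T)(I-W_1)^{-1}(I-W_0^2)-I\Bigr].$$

Here $(I-W_1)^{-1}=\delta^{-1}vv^T+(1+r^2)^{-1}(I-vv^T)$. As $r\to1$,

$$\sqrt\delta\,(I-W_1)^{-1}(I-W_0^2)\to2\eta\,e_1e_2^T,$$

while $Q_0\to\operatorname{diag}(1,1-\theta+\mathrm i\theta)$ and $Q_1\to\operatorname{diag}(1,1-2\theta)$. Therefore

$$\sqrt\delta\,\operatorname{tr}(Z_0^\theta A-I)\to2\eta^2(1-\theta+\mathrm i\theta)(1-2\theta).$$

The spectral radius is at least half the modulus of the trace. Also $|1-\theta+\mathrm i\theta|\ge1/\sqrt2$ and $\|A^{-1}\|=1/(1-r)\le2/\delta$. This proves (25). The last assertion follows from (25) with $\varepsilon\le1/20$ and from Theorem 10. □

## 5. Example

The plain product fails even for symmetric $M$-matrices of order two, with nonnegative symmetric SV approximations.

Let $k\ge2$ and $0<\varepsilon\le1/25$. Define $r\in(0,1)$ by $r^{2^k}=1/2$, and put $\delta=1-r^2$. Choose acute angles with $\sin\varphi=\varepsilon\sqrt\delta/4$ and $\sin\psi=\varepsilon/8$. Starting from $u=(1,1)^T/\sqrt2$, rotate by $\varphi$ to get $v$, and then by a further $\psi$ in the same direction to get $w$. All three vectors are positive. Take

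$$W_0=r\,uu^T,\qquad W_j=r^{2^j}vv^T\quad(0<j<k),\qquad W_k=\tfrac12ww^T.$$

Every $I-W_j$ is a nonsingular symmetric $M$-matrix. Only the first and last steps are inexact. By (24) with $\eta=\varepsilon/4$, both are $\varepsilon$-SV approximations; for the last step, use $1/2$ in place of $\delta$. Lemma 5 and Theorem 10 give

$$\rho(I-ZA)\le25\varepsilon\qquad\text{for every }k.\tag{26}$$

In the basis $v,v^\perp$, the plain product gives

$$Z_0^0A=(I+ww^T)\begin{pmatrix}1/(2\delta)&0\\0&1\end{pmatrix}(I-r^2uu^T).$$

The vectors $u$ and $w$ lie on opposite sides of $v$, so all terms in the expansion of the trace are positive. Keeping one of them, and using $r^2\ge2^{-1/2}$, we get

$$\operatorname{tr}(Z_0^0A)\ge\frac{r^2}{2\delta}\sin\varphi\cos\varphi\sin\psi\cos\psi\ge\frac{\varepsilon^2}{100\sqrt\delta}.$$

The condition number of $A$ is $\kappa_2=1/(1-r)\le2/\delta$. Hence

$$\rho(I-Z_0^0A)\ge\frac{\varepsilon^2\sqrt{\kappa_2}}{300}-1.\tag{27}$$

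For $\varepsilon=1/100$, the symmetric sweep has spectral radius at most $1/4$ for all $k$, while that of the plain product tends to infinity. To guarantee convergence, the plain product needs accuracy $O(\kappa_2^{-1/4})$ per level. By Corollary 11, the symmetric sweep needs only inverse logarithmic accuracy, whether or not the matrix is normal.

## References

[1] Z.-N. Pu and X.-Z. Wang, "Block preconditioned SSOR methods for $H$-matrices linear systems," *Journal of Applied Mathematics*, vol. 2013, Article ID 213659, 2013.

[2] M. Alanelli and A. Hadjidimos, "Block Gauss elimination followed by a classical iterative method for the solution of linear systems," *Journal of Computational and Applied Mathematics*, vol. 163, no. 2, pp. 381–400, 2004.

[3] R. Peng and D. A. Spielman, "An efficient parallel solver for SDD linear systems," in *Proceedings of STOC*, 2014.

[4] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, "Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs," in *Proceedings of STOC*, 2017, arXiv:1611.00755.

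[5] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," in *Proceedings of FOCS*, 2018, arXiv:1811.10722.

[6] R. Peng and Z. Song, "Sparsified block elimination for directed Laplacians," in *Proceedings of STOC*, 2022, arXiv:2111.10257.

[7] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan, "High-precision estimation of random walks in small space," in *Proceedings of FOCS*, 2020.

[8] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan, "Singular value approximation and sparsifying random walks on directed graphs," in *Proceedings of FOCS*, 2023, arXiv:2301.13541.

[9] M. Griebel, "Multilevel algorithms considered as iterative methods on semidefinite systems," *SIAM Journal on Scientific Computing*, vol. 15, pp. 547–565, 1994.

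[10] J. von Neumann, "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes," *Mathematische Nachrichten*, vol. 4, pp. 258–281, 1951.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[12] R. Mathias, "Matrices with positive definite Hermitian part: inequalities and linear systems," *SIAM Journal on Matrix Analysis and Applications*, vol. 13, pp. 640–654, 1992.
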